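# Learning Variational Equilibria of Markov Potential Games with Shared Constraints at the Optimal Rate via Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For Markov potential games (MPGs) with a shared constraint, Feng, Dorothy, and Fu (2025) state an $\mathcal O(\epsilon+1/\sqrt T)$ bound on the expected value gap and constraint violation after $T$ calls to an $\epsilon$-equilibrium oracle. We give a primal-dual algorithm whose last iterate has gap $\mathcal O(1/T)$ and zero violation with high probability. An iteration uses one batch of episodes from a single policy and no oracle. The output is an approximate *variational* equilibrium: one price, common to all agents, deters every unilateral deviation, including infeasible ones. The result allows several constraints, uses a weaker Slater condition, and needs neither a generative model nor a coverage assumption. For one constraint, a single run of $\widetilde{\mathcal O}(\epsilon^{-3})$ episodes solves the game for a whole interval of thresholds. We also prove that the rate $1/T$ is optimal up to logarithmic factors for batches of polynomial size, even if the equilibrium oracle is free.

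## Introduction

Agents who draw on a common budget can be coordinated by a price. Each agent pays for the cost it causes, and the price is set so that the budget is met. The resulting solution is called a variational, or normalized, equilibrium (Rosen 1965). It is stronger than a constrained Nash equilibrium (NE), in which an agent may hold the whole budget while gaining almost nothing from it.

Feng, Dorothy, and Fu (2025), henceforth FDF, study a price-based method for MPGs. They alternate between solving the unconstrained game at the current price and taking a dual gradient step. Their main theorem states the rate $\mathcal O(\epsilon+1/(\sqrt T\log T))$ for a randomly drawn iterate, at a total cost of $\widetilde{\mathcal O}(\epsilon^{-5})$ samples. Coordinate ascent (Alatur et al. 2024) is faster when a generative model is available, but it finds only an ordinary NE. We ask how quickly a policy and a supporting price can be learned together, and make three contributions.

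First, we give a primal-dual algorithm that returns an exactly feasible $\epsilon$-variational equilibrium after $\mathcal O(1/\epsilon)$ iterations (Theorem 1). Each iteration collects $\widetilde{\mathcal O}(\epsilon^{-2})$ episodes. In its dependence on $\epsilon$, the whole run costs as much as one oracle call in FDF. Our Slater condition lets the agents share the task of restoring feasibility.

Second, for one constraint, the same number of episodes yields equilibria and prices for an interval of thresholds simultaneously (Theorem 2).

Third, we prove that $T$ batches of polynomial size cannot guarantee a gap of $o(1/(T\log^2T))$, even for ordinary NE and noiseless feedback (Theorem 3). On the same games our algorithm achieves $\mathcal O(\log^{5/2}T/T)$.

## Related Work

**Constrained MPGs.** Alatur et al. (2024) showed that strong duality can fail in constrained MPGs. Their coordinate ascent takes $\mathcal O(1/\epsilon)$ rounds of constrained best responses. It uses $\widetilde{\mathcal O}(\epsilon^{-3})$ samples with a generative model and $\widetilde{\mathcal O}(\epsilon^{-5})$ with safe exploration. It can stop far from any variational equilibrium (Example 1).

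The closest methods that produce a common multiplier seek KKT points of the potential. Jordan, Barakat, and He (2024) need $\mathcal O(\epsilon^{-4})$ exact gradients or $\widetilde{\mathcal O}(\epsilon^{-7})$ samples, and assume a finite distribution mismatch coefficient. For static games, Jordan and Kamgarpour (2025) need $\mathcal O(\epsilon^{-3})$ exact gradient rounds. Fan, Cao, and Wei (2026) obtain an $\mathcal O(T^{-1/5})$ bound on squared stationarity and violation under a global constraint. These three methods are decentralized, whereas ours is coordinated, like that of FDF.

**Policy optimization.** Our algorithm combines several known ideas.

- Optimizing an importance-sampled model in a trust region follows Schulman et al. (2015) and Metelli et al. (2018). Uniform bounds for such models go back to Peshkin and Mukherjee (2001).
- The inner update is a prox-linear step on an exact penalty (Cartis, Gould, and Toint 2011).
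- The barrier on action probabilities is from Agarwal et al. (2021), whose bound contains a mismatch coefficient.
- We remove that coefficient using a logarithmic occupancy objective, as in reward-free exploration (Li et al. 2024), and the known-state argument of R-max (Brafman and Tennenholtz 2002).

**Lower bounds.** Hiding a random path is due to Aldous (1983). Brânzei and Li (2022) and Brânzei, Panageas, and Paparas (2026) study local search in rounds. Babichenko and Rubinstein (2020) prove hardness of mixed NE in potential games. Our construction uses the shared constraint to keep mixed policies near the path, which gives the tight exponent of $T$.

## Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. An unmarked norm is the Euclidean or operator norm. Vector inequalities hold coordinatewise.

**MPGs with shared constraints.** There are $N$ agents and $S$ states. Agent $i$ has $A_i\le A$ actions. The transition kernel is $P$, the initial distribution is $\rho$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The rewards $r_i$ and shared costs $c=(c_1,\dots,c_m)$ are $[0,1]$-valued functions of the state and joint action. The threshold is $\alpha\in[0,1]^m$.

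**Policy and value function.** A policy is always a product $\pi=(\pi_1,\dots,\pi_N)$ of stationary policies. We use normalized values
$$V_f(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{k\ge1}\gamma^{k-1}f(s_k,a_k),\qquad s_1\sim\rho .$$
The values in FDF are $H$ times these. The state occupancy is $d^\pi(s)=V_{\mathbb 1_s}(\pi)$, where $\mathbb 1_s$ is the indicator of state $s$. An unknown potential $\phi$ satisfies
$$V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi)=\phi(\pi_i',\pi_{-i})-\phi(\pi)$$
for all $i,\pi,\pi_i'$. Changing one agent at a time shows that the range of $\phi$ has length at most $N$.

An *episode* starts from $\rho$ and ends after each step with probability $1-\gamma$. The learner sees its states, actions, rewards and costs. If $\ell$ is its length, then $\mathbb E\ell=H$ and $V_f(\pi)=\mathbb E_\pi f(s_\ell,a_\ell)$.

**Equilibria and learning objective.** Let $\mathrm{vio}(\pi)=\max_j(V_{c_j}(\pi)-\alpha_j)_+$, and call $\pi$ feasible if $\mathrm{vio}(\pi)=0$. The value gap of FDF is
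$$D_i(\pi)=\max_{\pi_i':\,V_c(\pi_i',\pi_{-i})\le\alpha}V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi).$$
For a price $\lambda\in\mathbb R^m_+$, define
$$G(\pi,\lambda)=\sum_{i=1}^N\max_{\pi_i'}\big[V_{r_i-\lambda\cdot c}(\pi_i',\pi_{-i})-V_{r_i-\lambda\cdot c}(\pi)\big]+\lambda\cdot(\alpha-V_c(\pi)),$$
where the maxima are unconstrained. We call $(\pi,\lambda)$ an **$\epsilon$-variational equilibrium** if $\pi$ is feasible and $G(\pi,\lambda)\le\epsilon$.

## Slater Condition and Dual Bounds

We do not use strong duality. The following condition serves only to bound the price. Say that $\pi$ has *margin $u$* if there are $\pi_1',\dots,\pi_N'$ with
$$V_c(\pi)+\sum_{i=1}^N\big[V_c(\pi_i',\pi_{-i})-V_c(\pi)\big]\le\alpha-u\mathbf 1. \tag{1}$$

**Assumption 1 (Collective Slater condition).** We are given a policy $\pi^0$, possibly infeasible, and $u\in(0,1]$ such that every $\pi$ with $\mathrm{vio}(\pi)\le\mathrm{vio}(\pi^0)+u$ has margin $u$.

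FDF assume that each agent alone can reach cost $\alpha-u$ against any opponents. Taking $\pi_j'=\pi_j$ for all other agents shows that their condition implies ours for every $\pi^0$. Ours is strictly weaker. If $V_c$ is a sum of terms that each depend on one agent's policy, (1) only asks that some policy have slack $u$.

**Lemma 1.** For every $\pi$ and $\lambda\ge0$:

(a) if $\pi$ is feasible, then $D_i(\pi)\le G(\pi,\lambda)$ for all $i$;

(b) if $\pi$ has margin $u$, then $u\|\lambda\|_1\le N+G(\pi,\lambda)$.

*Proof.* Fix any $\pi_1',\dots,\pi_N'$ and let $C$ be the left side of (1). By the definition of $G$,
$$G(\pi,\lambda)\ge\sum_i\big[V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi)\big]+\lambda\cdot(\alpha-C). \tag{2}$$
For (a), let agent $i$ take its best feasible deviation and leave the others unchanged. For (b), use the deviations in (1). □

**Example 1.** Take one state, two agents and actions $a_i\in\{0,1\}$. Let $r_1=ua_1$, $r_2=a_2$, $c=(a_1+a_2)/2$ and $\alpha=1/2+u$, with $u$ small. The Slater condition of FDF holds. Playing action 1 with probabilities $(1,2u)$ is an exact NE with total reward $3u$, so coordinate ascent does not leave it. The feasible profile $(0,1)$ has total reward 1, and (2) gives $G\ge1-3u$ at every price. By (2) again, every $\epsilon$-variational equilibrium of this game has total reward within $\epsilon$ of the constrained optimum.

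## Primal-dual Based Algorithm

We use softmax policies $\pi_{\theta,i}(a_i|s)\propto\exp(\theta_{i,s,a_i})$, with $\theta\in\mathbb R^p$ and $p=S\sum_iA_i$. We write $V_f(\theta)$, $\phi(\theta)$ and $d^\theta$ for the corresponding quantities. Given accuracy $\epsilon$ and failure probability $\delta$, set
$$
\begin{aligned}
&g=H\sqrt{2N}, && R=\tfrac1{8g}, && \xi=\tfrac{4N}{u}, && \sigma=\tfrac{\epsilon}{4\xi},\\
&\tau=\tfrac{\epsilon}{6NSA}, && \beta=3\tau A, && \kappa=\tfrac{\beta}{6H\xi}, && \zeta=\tfrac\tau2,\\
&M=8SH\xi, && \eta=\tfrac{\zeta R}{16M}, && z=\tfrac{36g}{\eta}, && L=\tfrac{80Mg^2z^2}{\kappa}.
\end{aligned}
$$
The number of iterations and the batch size are
$$T=1+\Big\lceil\frac{8(4N+\xi\,\mathrm{vio}(\pi^0))}{\zeta R}\Big\rceil,\qquad n=\Big\lceil\frac{4000g^2}{\eta^2}\Big(p\log(20z^2)+\log\frac{4(N+m+S)T}{\delta}\Big)\Big\rceil .$$
These choices give
$$2N+\xi+S\beta/\kappa\le M,\qquad \eta\le\kappa\le1,\qquad \xi\eta\le M\eta\le\zeta\le\epsilon/12. \tag{3}$$

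**Regularized Lagrangian.** Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\xi\}$ and $h(\theta)=V_c(\theta)-\alpha+\sigma\mathbf 1$. Define
$$\Psi(\theta)=\beta\sum_s\log(d^\theta(s)+\kappa)+\tau\sum_{i,s,a_i}\log\pi_{\theta,i}(a_i|s),$$
$$\mathcal L(\theta,\lambda)=\phi(\theta)+\Psi(\theta)-\lambda\cdot h(\theta),$$
$$F(\theta)=\min_{\lambda\in\Lambda}\mathcal L(\theta,\lambda)=\phi(\theta)+\Psi(\theta)-\xi\max_j(h_j(\theta))_+ .$$

**Local model.** Iteration $t$ collects $n$ episodes from $\pi_{\theta_t}$. On the ball $B_t=\{\theta:\|\theta-\theta_t\|\le R\}$, let $\widehat V_f(\theta)$ be the batch average of
$$f(s_\ell,a_\ell)\,W_\theta\,\mathbb 1\{\ell\le4H\log z\},\qquad W_\theta=\prod_{k=1}^{\ell}\frac{\pi_\theta(a_k|s_k)}{\pi_{\theta_t}(a_k|s_k)} .$$
The potential is not observed, but its increments can be estimated. Let $\theta^{(i)}\in B_t$ take the blocks of the first $i$ agents from $\theta$ and the remaining blocks from $\theta_t$. Then
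$$\phi(\theta)-\phi(\theta_t)=\sum_{i=1}^N\big[V_{r_i}(\theta^{(i)})-V_{r_i}(\theta^{(i-1)})\big]. \tag{4}$$
Let $\widehat\phi$ be the right side of (4) with $\widehat V$ in place of $V$. Define $\widehat d,\widehat h,\widehat{\mathcal L},\widehat F$ by substituting $\widehat V$ and $\widehat\phi$ for $V$ and $\phi$.

**Algorithm 1: Batched primal-dual algorithm**

1. Initialize $\theta$ so that each $\pi_{\theta,i}$ is $\pi_i^0$ mixed with the uniform policy, with weight $1/(NH\xi)$ on the latter.
2. For $t=0,\dots,T-1$: set $\theta_t=\theta$, collect $n$ episodes from $\pi_{\theta_t}$, and repeat the following while $\|\theta-\theta_t\|<R/2$.
   - **Dual update.** Choose $\lambda\in\arg\min_{\lambda'\in\Lambda}\big\{\widehat{\mathcal L}(\theta,\lambda')+\frac1{2L}\|\nabla_\theta\widehat{\mathcal L}(\theta,\lambda')\|^2\big\}$.
   - **Test.** Set $v=\nabla_\theta\widehat{\mathcal L}(\theta,\lambda)$ and $\Delta=\widehat{\mathcal L}(\theta,\lambda)-\widehat F(\theta)+\frac{\|v\|^2}{2L}$. If $\Delta\le\frac{\zeta^2}{2L}$, return $(\pi_\theta,\lambda)$.
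   - **Primal update.** Set $\theta\leftarrow\theta+v/L$.

The inner loop draws no samples. Its dual update is a convex quadratic program in $m$ variables.

## Theoretical Guarantees

In Theorems 1 and 2, let $\epsilon,\delta\in(0,1)$, with $\epsilon$ small enough that $\epsilon\log(13NSAH\xi/\epsilon)\le1$.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns $(\pi,\lambda)$ with
$$V_c(\pi)\le\alpha,\qquad \max_iD_i(\pi)\le G(\pi,\lambda)\le\epsilon .$$
It makes polynomially many inner updates and uses at most $T$ batches of $n$ episodes, where
$$T=\mathcal O\Big(\frac{N^{5/2}SAH}{\epsilon}\Big(1+\frac{\mathrm{vio}(\pi^0)}{u}\Big)\Big),\qquad n=\widetilde{\mathcal O}\Big(\frac{N^7S^5A^3H^6}{u^2\epsilon^2}\Big).$$

**Theorem 2.** Let $m=1$, and suppose every policy has margin $u$ at threshold $\alpha_0$, as holds under the Slater condition of FDF. Compute $T$ and $n$ at $\alpha_0$. With probability at least $1-\delta$, one run of at most $T$ batches of $n$ episodes yields a $(3\epsilon/2)$-variational equilibrium for every $\alpha\in[\alpha_0,1]$.

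**Theorem 3.** Let $T,Q\ge1$ be integers and $N=24(\lceil\log_2(QT)\rceil+11)$. Consider any randomized learner that, in each of $T$ iterations, selects at most $Q$ joint actions and then observes their exact rewards and costs. There is a one-state, common-reward game with $N$ agents, 18 actions per agent and one constraint such that:

(a) Assumption 1 holds with $u=10^{-6}/N$ and a feasible $\pi^0$ known to the learner;

(b) with probability at least $0.9$, the output is infeasible or has $\max_iD_i>10^{-6}/(N^2T)$.

This remains true if the learner has free access to an oracle that, given $\lambda$, returns an adversarially chosen exact NE of the unconstrained game with reward $r-\lambda c$.

**Optimality of the rate.** With $\gamma=0$, Algorithm 1 is a learner of this kind. Take $Q=T^3$, so that $N=\mathcal O(\log T)$. For large $T$, Theorem 1 gives gap $\mathcal O(\log^{5/2}T/T)$ with $n=\widetilde{\mathcal O}(T^2)\le Q$. Theorem 3 gives $\Omega(1/(T\log^2T))$. The hard games satisfy Assumption 1 but not the stronger condition of FDF.

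**Compare with Feng, Dorothy, and Fu (2025).** Theorem 1 replaces the stated rate $1/(\sqrt T\log T)$ by $1/T$, a random iterate by the last one, and expected violation by exact feasibility.

A change of algorithm is necessary, because their two bounds cannot both hold for an arbitrary oracle. Take one agent, one state, $r=c=a\in\{0,1\}$ and $\alpha=1/2$. An exact oracle may always return a deterministic policy. If the sampled output is action 1 with probability $q$, then $\mathbb ED_1=1/2-q$ and $\mathbb E\,\mathrm{vio}=q/2$, which cannot both tend to zero. Their Lemma 8 lets the comparison multiplier depend on $t$, while their Lemma 6 needs it fixed. We use none of their results.

**Compare with Alatur et al. (2024).** From a feasible start, our total of $\widetilde{\mathcal O}(u^{-2}\epsilon^{-3})$ episodes matches their generative-model bound in $u$ and $\epsilon$. We obtain a stronger equilibrium from trajectories alone, under a weaker Slater condition. Our dependence on $N$, $S$ and $A$ is worse, and we do not guarantee feasibility during learning.

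## Proof of Theorem 1

Steps I–III show that each completed iteration raises $F$ by an amount of order $\epsilon$. Steps IV and V show that the stopping test certifies an equilibrium.

**Step I:** One batch gives an accurate model on a ball whose radius does not depend on $\epsilon$.

**Lemma 2.** Let $f$ range over the functions $r_i$, $c_j$ and $\mathbb 1_s$. On $B_t$ we always have $\widehat V_f\ge0$, $\|\nabla\widehat V_f\|\le3gz$ and $\|\nabla^2\widehat V_f\|\le70g^2z$. With probability at least $1-\delta$, for all iterations $t$, all such $f$ and all $\theta\in B_t$,
$$|\widehat V_f(\theta)-V_f(\theta)|\le\eta,\qquad\|\nabla\widehat V_f(\theta)-\nabla V_f(\theta)\|\le\eta .$$

The proof is in Appendix A. We work on this event from now on. The function $x\mapsto\log(x+\kappa)$ is $1/\kappa$-Lipschitz on $[0,\infty)$, so (3) and (4) give
$$|\widehat F(\theta)-(F(\theta)-\phi(\theta_t))|\le M\eta=\zeta R/16\qquad(\theta\in B_t). \tag{5}$$

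**Step II:** Each primal update gains in proportion to its length.

**Lemma 3.** Every primal update $\theta\to\theta^+$ stays in $B_t$ and satisfies
$$\widehat F(\theta^+)-\widehat F(\theta)\ge\max\Big\{\frac{\zeta^2}{2L},\ \frac\zeta2\|\theta^+-\theta\|\Big\}.$$

*Proof.* The action barrier in $\Psi$ has partial derivatives $\tau(1-A_i\pi_{\theta,i}(a_i|s))$. Its gradient has norm at most $2\tau NSA\le1$, and its Hessian has norm at most $\tau A\le1$. By Lemma 2 and (3), on $B_t\times\Lambda$,
$$\|\nabla_\theta\widehat{\mathcal L}\|\le3gzM+1\le LR/2,\qquad \|\nabla^2_\theta\widehat{\mathcal L}\|\le M(70g^2z+9g^2z^2/\kappa)+1\le L .$$
The first bound shows that $\theta^+\in B_t$.

Fix $\lambda'\in\Lambda$ and put $v'=\nabla_\theta\widehat{\mathcal L}(\theta,\lambda')$. Since $\widehat{\mathcal L}$ is affine in the price, first-order optimality of the dual update gives
$$\widehat{\mathcal L}(\theta,\lambda')-\widehat{\mathcal L}(\theta,\lambda)+v\cdot(v'-v)/L\ge0 .$$
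Combining this with the Hessian bound,
$$\widehat{\mathcal L}(\theta^+,\lambda')\ge\widehat{\mathcal L}(\theta,\lambda')+\frac{v'\cdot v}{L}-\frac{\|v\|^2}{2L}\ge\widehat{\mathcal L}(\theta,\lambda)+\frac{\|v\|^2}{2L}=\widehat F(\theta)+\Delta .$$
Minimize over $\lambda'$. Because the test did not stop the algorithm, $\Delta\ge\max\{\zeta^2,\|v\|^2\}/(2L)\ge\zeta\|v\|/(2L)$. □

**Step III:** We bound the number of iterations and locate the output.

**Lemma 4.** The algorithm returns after at most $TRL/(2\zeta)$ primal updates, and its output satisfies $\mathrm{vio}(\pi)\le\mathrm{vio}(\pi^0)+u$.

*Proof.* For any $\theta$, the initialization and the condition on $\epsilon$ give
$$\Psi(\theta)-\Psi(\theta_0)\le\frac\epsilon2\log\Big(1+\frac{12NSH\xi}\epsilon\Big)+\frac\epsilon6\log(NAH\xi)\le1 .$$
Couple an episode of $\pi_{\theta_0}$ with one of $\pi^0$. They differ only if some agent uses the uniform component, which has probability at most $NH/(NH\xi)=1/\xi$. Hence $\xi\max_j(h_j(\theta_0))_+\le\xi\,\mathrm{vio}(\pi^0)+1+\epsilon/4$. For every $\theta$, it follows that
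$$F(\theta)-F(\theta_0)\le N+\tfrac94+\xi\big(\mathrm{vio}(\pi^0)-\mathrm{vio}(\pi_\theta)\big). \tag{6}$$

Each inner loop is finite by Lemma 3, since $\widehat F$ is bounded on $B_t$. A completed iteration travels a distance of at least $R/2$, so it raises $\widehat F$ by at least $\zeta R/4$. By (5), it raises $F$ by at least $\zeta R/8$. Completing all $T$ iterations would contradict (6), so the algorithm returns.

By (5) and (6), the increases of $\widehat F$ over all iterations sum to at most $T\zeta R/4$. Lemma 3 then bounds the number of updates.

In the final iteration $F$ decreases by at most $\zeta R/8\le3/4$. So the output has $F(\theta)-F(\theta_0)\ge-3/4$, and (6) gives $\xi(\mathrm{vio}(\pi)-\mathrm{vio}(\pi^0))\le N+3\le\xi u$. □

**Step IV:** The occupancy term in $\Psi$ acts as a bonus $b$. It turns a small gradient into a global best-response guarantee, with no coverage assumption.

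**Lemma 5.** Fix $\theta$ and an agent $i$, and write $\pi=\pi_\theta$ and $d=d^\theta$. Let $f$ take values in an interval of length $2\xi$. Let $b$ be a fixed function of the state with $b(s)\ge\beta/(d(s)+2\kappa)$ and $b(s)d(s)\le\beta$. If
$$\frac{\partial V_{f+b}(\theta)}{\partial\theta_{i,s,a_i}}\le\frac\beta3\,\pi_i(a_i|s)\quad\text{for all }s,a_i,$$
then $V_f(\pi_i',\pi_{-i})\le V_f(\pi)+\beta S$ for every $\pi_i'$.

*Proof.* Shift $f$ into $[0,2\xi]$. Average $f$ and $P$ over $\pi_{-i}$ to obtain an MDP for agent $i$. Let $U(s)$ be the unnormalized value of $\pi_i$ from $s$ for the reward $f+b$, and put
$$\mathrm{Adv}(s,a_i)=f(s,a_i)+b(s)+\gamma PU(s,a_i)-U(s).$$
By the softmax policy gradient formula (Agarwal et al. 2021), the derivative in the hypothesis equals $d(s)\pi_i(a_i|s)\mathrm{Adv}(s,a_i)$. Thus $d(s)\mathrm{Adv}(s,a_i)\le\beta/3$. There are two kinds of states.

- If $d(s)\ge\kappa$, then $\mathrm{Adv}(s,a_i)\le\beta/(3d(s))\le b(s)$. Hence $f(s,a_i)+\gamma PU(s,a_i)\le U(s)$.
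- If $d(s)<\kappa$, then $U(s)\ge b(s)\ge\beta/(3\kappa)=2H\xi$.

Let $\overline U=\min\{U,2H\xi\}$. We always have $f+\gamma P\overline U\le2\xi+2\gamma H\xi=2H\xi$. Together with the two cases, this gives $f(s,a_i)+\gamma P\overline U(s,a_i)\le\overline U(s)$ for all $s,a_i$. Iterating this inequality under $\pi_i'$ yields
$$V_f(\pi_i',\pi_{-i})\le(1-\gamma)\mathbb E_{s\sim\rho}\overline U(s)\le V_{f+b}(\pi)=V_f(\pi)+\sum_sd(s)b(s)\le V_f(\pi)+\beta S. \qquad\square$$

**Step V:** We verify the equilibrium conditions at the output $(\pi_\theta,\lambda)$. The stopping test gives
$$\|v\|\le\zeta,\qquad \xi\max_j(\widehat h_j)_+-\lambda\cdot\widehat h\le\zeta. \tag{7}$$

*Best responses.* Put $b(s)=\beta/(\widehat d^\theta(s)+\kappa)$. Since $|\widehat d^\theta(s)-d^\theta(s)|\le\kappa$, this $b$ meets the two conditions of Lemma 5. Also $b\le\beta/\kappa$. We have
$$v=\nabla\widehat\phi-\sum_j\lambda_j\nabla\widehat V_{c_j}+\sum_sb(s)\nabla\widehat d^\theta(s)+\tau\nabla\sum_{i,s,a_i}\log\pi_{\theta,i}(a_i|s).$$
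Replace the estimated gradients by the true ones, keeping $b$ fixed. By Lemma 2 and (3), this changes $v$ by at most $M\eta\le\zeta$. Every coordinate of the resulting vector is therefore at most $2\zeta=\tau$. In agent $i$'s block, $\nabla\phi$ equals $\nabla V_{r_i}$, so
$$\frac{\partial V_{r_i-\lambda\cdot c+b}(\theta)}{\partial\theta_{i,s,a_i}}\le\tau A_i\pi_i(a_i|s)\le\frac\beta3\pi_i(a_i|s).$$
Apply Lemma 5 with $f=r_i-\lambda\cdot c\in[-\xi,1]$. The sum over agents in $G$ is at most $N\beta S=\epsilon/2$.

*Complementary slackness.* By (7), $-\lambda\cdot\widehat h\le\zeta$. With (3), this gives
$$\lambda\cdot(\alpha-V_c(\pi))=\sigma\|\lambda\|_1-\lambda\cdot h\le\sigma\xi+\xi\eta+\zeta\le\epsilon/2 .$$
Hence $G(\pi,\lambda)\le\epsilon$.

*Feasibility.* By Lemma 4 and Assumption 1, $\pi$ has margin $u$. Lemma 1(b) gives $\|\lambda\|_1\le(N+\epsilon)/u\le\xi/2$. Then (7) implies $\max_j(\widehat h_j)_+\le2\zeta/\xi$, so
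$$V_{c_j}(\pi)-\alpha_j\le\frac{2\zeta}\xi+\eta-\sigma\le\frac{3\zeta-\epsilon/4}{\xi}\le0 .$$
Lemma 1(a) now bounds each $D_i$. The orders of $T$ and $n$ follow by substituting the parameters. □

Assumption 1 was used only to obtain $\|\lambda\|_1\le\xi/2$. The learner can check this inequality on its output, so no separate test of the Slater condition is needed.

## Conclusion

An exactly feasible policy and a common price can be learned in MPGs with shared constraints at rate $1/T$, from on-policy episodes alone. Under the collective Slater condition, this rate is optimal up to logarithmic factors for batches of polynomial size. We leave open the best dependence on $N,S,A,H$, and whether uncoordinated agents can attain the same rate.

## Appendix A: Proof of Lemma 2

Condition on the history before iteration $t$. Put $y=\ell/H$ and $Z=e^{y/4}$. Since $\mathbb P(\ell>k)=\gamma^k\le e^{-k/H}$, the length $\ell$ is stochastically dominated by $1+H\cdot\mathrm{Exp}(1)$. Hence $\mathbb EZ^2\le2\sqrt e<4$.

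The function $\log\pi_\theta(a|s)$ has gradient norm at most $\sqrt{2N}$ and Hessian norm at most 1. So $\|\nabla\log W_\theta\|\le gy$ and $\|\nabla^2\log W_\theta\|\le\ell\le g^2y^2$. On $B_t$ this gives
$$W_\theta\le e^{y/8}\le Z,\qquad\|\nabla W_\theta\|\le gye^{y/8}\le3gZ,\qquad\|\nabla^2W_\theta\|\le2g^2y^2e^{y/8}\le70g^2Z .$$
The estimator keeps an episode exactly when $Z\le z$, which proves the deterministic bounds. We split the estimation error into three parts, each at most $\eta/3$.

*Bias.* A change of measure gives $V_f(\theta)=\mathbb E[f(s_\ell,a_\ell)W_\theta]$. Dominated convergence permits differentiation under the expectation. Truncation changes the value and the gradient by at most
$$3g\,\mathbb E[Z\mathbb 1\{Z>z\}]\le12g/z=\eta/3.$$

*Discretization.* Take a net of $B_t$ with mesh $\eta/(420g^2z)$ and at most $(1+105gz/\eta)^p\le(4z^2)^p$ points. Both $\widehat V_f-\mathbb E\widehat V_f$ and its gradient are $140g^2z$-Lipschitz. Passing to the nearest net point therefore costs at most $\eta/3$.

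*Sampling.* At a net point, consider one episode's contribution to $\widehat V_f$, or to its derivative in a fixed unit direction. This variable has second moment at most $36g^2$ and absolute value at most $3gz=108g^2/\eta$. By Bernstein's inequality, its batch average deviates from its mean by more than $\eta/6$ with probability at most $2\exp(-n\eta^2/(3456g^2))$. Controlling a $1/2$-net of at most $5^p$ unit directions bounds the gradient deviation by $\eta/3$.

There are at most $2(N+m+S)(20z^2)^p$ such events. By the choice of $n$, their union has probability at most $\delta/T$. A union bound over iterations finishes the proof. □

## Appendix B: Proof of Theorem 2

Start Algorithm 1 at threshold $\alpha_0$. Whenever the test would return, record $(\pi_\theta,\lambda)$ and raise the threshold by $\epsilon/\xi$. Then go back to the dual update with the same $\theta$ and the same batch. Stop once the threshold exceeds 1.

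Lemma 2 does not involve the threshold, so (5) holds for all thresholds at once. Raising the threshold cannot decrease $\widehat F$. Each completed iteration therefore still raises $F$, evaluated at the current threshold, by at least $\zeta R/8$. As in (6), the total increase is at most $N+9/4+\xi\,\mathrm{vio}(\pi^0)$, with the violation measured at $\alpha_0$. So the run ends within $T$ batches.

Every policy has margin $u$ at every threshold above $\alpha_0$. By Step V, each recorded pair is an $\epsilon$-variational equilibrium at its threshold, with $\lambda\le\xi/2$. For a given $\alpha$, use the pair recorded at the largest grid point not exceeding $\alpha$. It remains feasible, and $G$ grows by at most $\lambda\epsilon/\xi\le\epsilon/2$. □

## Appendix C: Proof of Theorem 3

Write $N=24J$, so that $2^J\ge2^{11}QT$. Set
$$K=(T+1)N,\qquad\mu=\frac1{4TN},\qquad\alpha=\frac1{100},\qquad u=\frac{10^{-6}}N .$$
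The actions are $0,\dots,17$, and $|a-a'|$ denotes Hamming distance between joint actions.

**The game.** Let $x^0=(1,\dots,1)$, and let $\pi^0$ play $x^0$. For $k=1,\dots,K$, let $i_k\in[N]$ satisfy $i_k\equiv k\pmod N$. Obtain $x^k$ from $x^{k-1}$ by changing agent $i_k$'s action to a uniformly random one of the other 16 nonzero actions. Then $|x^j-x^k|=|j-k|$ whenever $|j-k|\le N$.

Let $c(a)=0$ on this path and $c(a)=1$ elsewhere. If $a$ is within distance $N/4$ of the path, put
$$\psi(a)=\max\{k-2|a-x^k|:\ |a-x^k|\le N/4\},\qquad r(a)=\mu\big(\psi(a)+N+30(1-c(a))\big).$$
Otherwise put $r(a)=0$. Since $-N/2\le\psi\le K$, rewards lie in $[0,1]$.

Suppose $j\ge k+N$. Given $x^0,\dots,x^k$, the coordinates of $x^j$ are independent, and each takes any given value with probability at most $1/16$. For every fixed $a$,
$$\mathbb P\big(|a-x^j|\le N/2\ \big|\ x^0,\dots,x^k\big)\le2^N16^{-N/2}=2^{-N}. \tag{8}$$
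Call the path *separated* if $|x^j-x^k|>N/2$ whenever $|j-k|\ge N$. Since $K\le48TJ\le4^J$, (8) and a union bound show that this has probability at least $1/2$.

The *mode* of a policy is the profile of each agent's most likely action, with ties broken by a fixed rule.

**Lemma 6.** Suppose the path is separated and $V_c(\pi)\le\alpha+u$. Then $\pi$ has margin $u$. Unless its mode is $x^K$, some unilateral deviation has cost at most $\alpha-u$ and gains at least $10u\mu$.

*Proof. The mode lies on the path.* Two path points whose indices differ by at least 2 disagree on both an even and an odd agent. For nearby indices this follows from the construction, and for distant ones from separation. So each choice of the even agents' actions extends to at most two path points.

The path has probability at least $0.98$ under $\pi$. Hence the odd agents' most likely profile has probability at least $0.49$, and the same holds for the even agents. The mode thus has probability at least $1/5>V_c(\pi)$, so it is a path point $x^k$.

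*The reward near the mode.* On the ball $|a-x^k|\le N/12$, we claim that
$$\psi(a)=\max_{j:\,|j-k|<N}(j-2|a-x^j|).$$
Separation excludes all other indices from the definition of $\psi$. If $|j-k|<N$ but $|a-x^j|>N/4$, then $j-k\le|a-x^j|+N/12$. That term is below $k-N/6$, hence below the term for $k$. This proves the claim, so $\psi$ is 2-Lipschitz on the ball. Applying the claim around each $x^j$ also gives $\psi(x^j)=j$.

Let $p_i=1-\pi_i(x_i^k)$. Then $\mathbb E_\pi2^{|a-x^k|}=\prod_i(1+p_i)\le\prod_i(1-p_i)^{-1}\le5$. Call $a_{-i}$ *far* if it differs from $x^k_{-i}$ in at least $N/12$ places. Since $4^J\ge80TN$, this has probability at most $5\cdot4^{-J}\le\mu/4$. If $a_{-i}$ is not far, all its completions lie in the ball.

*An improving deviation.* Consider the $17N$ pairs $(i,a_i)$ with $a_i\ne x_i^k$. The *forward* and *backward* pairs, when they exist, turn $x^k$ into $x^{k+1}$ and $x^{k-1}$. All other pairs are *stray*, and each takes $x^k$ off the path. Call a pair *heavy* if $\pi_i(a_i)\ge20u$. Pairs that are not heavy have total probability at most $340Nu<1/400$.

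Case 1: some stray pair $(i,a_i)$ is heavy. Move its probability to $x_i^k$. We have $V_c(a_i,\pi_{-i})\ge1/5$ and $V_c(x_i^k,\pi_{-i})\le5V_c(\pi)\le1/10$. The cost thus falls by at least $2u$. For each $a_{-i}$, the reward gain is at least
$$\mu\big(30[c(a_i,a_{-i})-c(x_i^k,a_{-i})]-2\big)-2\cdot\mathbb 1\{a_{-i}\text{ is far}\}.$$
Its expectation is at least $\mu-\mu/2=\mu/2$ per unit of probability moved.

Case 2: no stray pair is heavy, but the backward pair is. Move its probability to $x^k_{i_k}$. Afterwards the profile is $x^k$ or $x^{k+1}$ unless a stray pair is played, so the cost is at most $1/400\le\alpha-u$.

If the other agents play no stray pair, the move takes $x^{k-1}$ to $x^k$, or takes an off-path neighbor of $x^{k+1}$ to $x^{k+1}$. Either way it gains at least $\mu$. Otherwise it loses at most $32\mu$, or at most 1 if the others are far. The expected gain per unit moved is at least $\mu(1-33/400)-\mu/4\ge\mu/2$.

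Case 3: no stray or backward pair is heavy. Then $V_c(\pi)\le1/400$, so $\pi$ has margin $u$. If $k<K$, move agent $i_{k+1}$'s probability on its modal action, which is at least $1/5$, to its forward action. The cost stays at most $1/400$. When the others play no stray or backward pair, the move takes $x^k$ to $x^{k+1}$. The calculation in Case 2 again gives a gain of at least $\mu/2$ per unit moved.

Each of these deviations moves probability at least $20u$ and ends with cost at most $\alpha-u$. This proves both claims. □

By Lemma 6, every separated path satisfies part (a). Also $10u\mu>10^{-6}/(N^2T)$, so a feasible output with gap at most $10^{-6}/(N^2T)$ must have mode $x^K$.

**The learner cannot find $x^K$.** Fix the learner's randomness. Consider a simulated run in which the queries of iteration $t\in[T]$ are answered by the formulas for $r$ and $c$ applied to the shortened path $x^0,\dots,x^{tN}$. The queries of iteration $t$ then depend only on $x^0,\dots,x^{(t-1)N}$.

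By (8), except with probability $TQK2^{-N}$, every query of every iteration $t$ is at distance more than $N/2$ from all $x^j$ with $j\ge tN$. In that event all simulated answers are correct, and the simulated run coincides with the real one.

The simulated output depends only on $x^0,\dots,x^{TN}$. By (8), its mode is $x^K$ with probability at most $2^{-N}$. So the real output has mode $x^K$ with probability at most
$$(TQK+1)2^{-N}\le2^{1-21J}<1/20.$$
Now average over the learner's randomness. Separated paths have probability at least $1/2$, so for some separated path the learner succeeds with probability below $1/10$. This proves (b).

Finally, the all-zero profile and all its neighbors have reward 0 and cost 1. That profile is an exact NE of $r-\lambda c$ for every $\lambda$ and every path. An oracle that always returns it reveals nothing. □
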